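\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uQ}{\underline{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Feige's Inequality for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-reward algorithm of Chen and Zhang evaluates a policy on an empirical model in which a row with $n$ samples is normalized by $n+1$. No bonus is subtracted. We ask how often the resulting estimate $\uV_0$ is a true lower bound on the value $V_0^\pi$. We prove that
\[
\PP(\uV_0\le V_0^\pi)\ge \frac1{2\sqrt e}>0.3
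\]
for every finite-horizon Markov decision process, Markov policy, nonnegative reward and choice of sample sizes. With the normalization $n+2$, the best constant is exactly $1/e$. For a single transition this is Feige's small-deviation problem, whose recent solution, applied stage by stage, gives only $e^{-(H-1)}$ at horizon $H$. As a consequence, the minimum of nine independent evaluations is a $95\%$ lower confidence bound in an MDP of any size. The proof combines an invariant for the expected shortfall, positive association of the empirical values, and an entropy potential averaged over a random ordering of the samples.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) often requires value estimates that err in a known direction. Exploration relies on overestimates, while offline learning and policy certification rely on underestimates. In a tabular Markov decision process (MDP), the usual approach puts a confidence bonus into every Bellman backup and takes a union bound over the rows of the model.

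Chen and Zhang~\cite{CZ} use a lighter device in their algorithm for learning $M$ rewards at once. Their \texttt{Conservative-Evaluation} multiplies the continuation value of a row with $n$ samples by $n/(n+1)$. This amounts to giving each row one extra \emph{phantom} sample that ends the episode. They prove that the estimate satisfies $\E\exp((\uV_0-V_0^\pi)/H)\le1$, and they remark that overestimation is therefore infrequent \cite[Lemma~4 and Remark~1]{CZ}.

That inequality limits the \emph{size} of an overestimate, which is all their algorithm needs. It does not exclude a small overestimate that occurs with probability close to one. This leads to the following question:
\begin{center}
\emph{Does one phantom sample per row make the estimate a true lower bound with a probability that is independent of the horizon, the state space and the sample sizes?}
\end{center}

\subsection{Our Contribution}
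We show that it does. Let $c(\alpha)$ be the infimum of $\PP(\uV_0\le V_0^\pi)$ over all instances when rows are normalized by $n+\alpha$. Theorem~\ref{thm:main} gives
\[
0.303<\frac1{2\sqrt e}\le c(1)\le\frac1e<0.368,
\qquad\qquad c(\alpha)=\frac1e\quad\text{for all }\alpha\ge2 .
\]
With two phantoms, therefore, an MDP of any depth is no worse than a single transition. Some shrinkage is necessary, since $c(\alpha)=\Theta(\alpha)$ as $\alpha\to0$. The exact value of $c(1)$ is left open.

The lower bound holds for all acyclic linear recursions with independent nonnegative random coefficients, under first-moment assumptions alone (Proposition~\ref{prop:rec}). It yields bonus-free confidence bounds for $M$ rewards from $O(\log(M/\delta))$ separately solved models (Theorem~\ref{thm:lcb}). It also shows that planning with one optimistic phantom per row is optimistic with probability above $0.3$ (Corollary~\ref{cor:opt}).

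\subsection{Related Works}

\paragraph{Small deviations of sums.}
Feige~\cite{Feige} proved that independent nonnegative variables with mean one satisfy $\PP(\sum_{i\le n}X_i<n+1)\ge1/13$, and conjectured the constant $1/e$. The conjecture was proved in 2026 by Fu et al.~\cite{Fu} and by Nie and Wei~\cite{NW}, using a theorem of Vlassis and Thomas~\cite{VT}. Ling~\cite{Ling} proved the more general conjecture of Samuels. Han and Nie~\cite{HN} refined that result in terms of a conditional expectation, and Milojevi\'c and Sudakov~\cite{MS} give a short self-contained proof of the $1/e$ bound. Our invariant also relates a probability to a conditional mean. We claim no new result for sums.

The value of an empirical MDP is a polynomial in the empirical rows whose degree grows with $H$. Given the earlier stages, the samples of one stage contribute an independent sum. The results above show that each stage errs downward with conditional probability at least $1/e$, which gives $e^{-(H-1)}$ overall. We know of no earlier bound that is independent of $H$; see Table~\ref{tab}.

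\paragraph{Bonus-free ensembles.}
The closest work in RL is by Cassel and Rosenberg~\cite{CR}, building on~\cite{CLM}. They already connect the denominator $n+1$ with Feige's inequality. They apply it to each row separately, take a quantile of the ensemble inside every backup, and use a union bound over rows. Their method handles adaptively collected data, which ours does not. Our guarantee is for a whole model solved on its own, as advocated for offline RL in~\cite{GGN}. Turning a constant-probability guarantee into a confidence bound by splitting the data is standard~\cite{CLM,CR,HulC}.

\begin{table}[ht]
\centering
\caption{Guarantees for one conservative evaluation.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Reference & Normalization & Event & Probability at least\\ \hline
\cite{CZ} & $n+1$ & $\uV_0\le V_0^\pi+tH$ & $1-e^{-t}$\\
\cite{Fu,NW}, stage by stage & $n+1$ & $\uV_0\le V_0^\pi$ & $e^{-(H-1)}$\\
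\textbf{This work} & $n+1$ & $\uV_0\le V_0^\pi$ & $1/(2\sqrt e)$\\
\textbf{This work} & $n+2$ & $\uV_0\le V_0^\pi$ & $1/e$ (optimal)\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Finite-horizon MDPs.}
An MDP has $S$ states, $A$ actions, horizon $H$ and a known initial distribution $\mu$. A \emph{row} is a triple $x=(h,s,a)$. It has an unknown next-state distribution $P_x$ and a known reward $r(x)\ge0$. Policies are Markov and may be randomized. We write $V_h^\pi$ and $Q^\pi$ for the value functions, $V_0^\pi=\langle\mu,V_1^\pi\rangle$ and $V_0^*=\max_\pi V_0^\pi$. The probability that $\pi$ visits $x$ is $d^\pi(x)$.

\paragraph{Conservative evaluation.}
Row $x$ has a fixed number $n_x\ge0$ of samples $Z_{x,i}\sim P_x$. All samples are independent, and the policy does not depend on them. For $\alpha>0$, set $\uV_{H+1}=0$ and
\begin{equation}\label{eq:eval}
\uQ(x)=r(x)+\frac1{n_x+\alpha}\sum_{i=1}^{n_x}\uV_{h+1}(Z_{x,i}),\qquad
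\uV_h(s)=\sum_a\pi_h(a|s)\,\uQ(h,s,a).
\end{equation}
The output is $\uV_0=\langle\mu,\uV_1\rangle$. For $\alpha=1$ this is the evaluator of~\cite{CZ}, with $n_x=0$ on the rows that it does not retain. The sealed replay of~\cite{CZ} produces data of this form, up to the failure probability in their Lemma~3.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\log_+z=(\log z)_+$. The variance of $V$ under $P$ is $\V(P,V)$. A \emph{form} is an affine function whose coefficients, including the constant term, are nonnegative.

\section{Algorithm}\label{sec:alg}

The procedure $\texttt{Ensemble-Evaluation}(B,k)$ turns \eqref{eq:eval} into a confidence bound. Its input consists of $M$ fixed pairs $(\pi^j,r^j)$ and a fixed number $N_x$ of independent samples from each row.

\paragraph{Splitting.} Form $B$ disjoint datasets, each with $n_x=\lfloor N_x/B\rfloor$ samples of row $x$.

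\paragraph{Independent evaluation.} For each $j\in[M]$, run \eqref{eq:eval} with $\alpha=1$ on each dataset. The runs exchange no information.

\paragraph{Output.} Return the $k$-th smallest of the $B$ values as $\hat v_j$.

\medskip\noindent
The procedure uses no variance estimate and no bound on the rewards.

\section{Pessimism Analysis}\label{sec:analysis}

We first state the results and then prove the main theorem from four lemmas, whose proofs are in the appendices.

\begin{theorem}[Feige's inequality for MDPs]\label{thm:main}
Let $\alpha>0$ and $\tau_0=\min\{1,\alpha/2\}$. For every MDP, Markov policy, nonnegative reward and collection of sample sizes $(n_x)$, the evaluator \eqref{eq:eval} satisfies
\[
\PP(\uV_0\le V_0^\pi)\ge\tau_0e^{-\tau_0}.
\]
The right side cannot be replaced by any number larger than $\min\{\alpha/(1+\alpha),1/e\}$.
\end{theorem}

\begin{theorem}[Guarantee for \texttt{Ensemble-Evaluation}]\label{thm:lcb}
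Let $\delta\in(0,1)$. Write $V^j$ and $d^j$ for the value and occupancy of $(\pi^j,r^j)$.
\begin{enumerate}
\item[(i)] If $B\ge3\log(M/\delta)$ and $k=1$, then with probability at least $1-\delta$ we have $\hat v_j\le V_0^j$ for all $j$.
\item[(ii)] Suppose the rewards lie in $[0,1]$, $B=\lceil48\log(2M/\delta)\rceil$ and $k=\lceil B/8\rceil$. Then with probability at least $1-\delta$, for all $j$,
\[
0\le V_0^j-\hat v_j\le8\sqrt{B\sum_x\frac{d^j(x)^2\,\V(P_x,V^j_{h+1})}{N_x+1}}+20HB\sum_x\frac{d^j(x)}{N_x+1}.
\]
\end{enumerate}
\end{theorem}

The sum under the square root is the fixed-count version of the Cram\'er--Rao variance for policy evaluation~\cite{JL,YW20}. Row-wise bonuses lead instead to a sum of square roots~\cite{YW21}, which can be $\sqrt{SH}$ times larger.

\begin{corollary}[Optimistic planning]\label{cor:opt}
For rewards in $[0,1]$, set $\overline V_{H+1}=0$ and, with $x=(h,s,a)$,
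\[
\overline V_h(s)=\max_a\Big\{r(x)+\frac{H-h+\sum_i\overline V_{h+1}(Z_{x,i})}{n_x+1}\Big\}.
\]
Then $\PP(\langle\mu,\overline V_1\rangle\ge V_0^*)\ge1/(2\sqrt e)$.
\end{corollary}

\paragraph{Additional notations.}
For $G\ge0$ and $G+m\ge0$, define the \emph{scale}
\[
\Sigma(m,G)=\inf_{0<\tau\le\tau_0}\frac{Ge^\tau+m}{\tau}.
\]
The definition and the inequality $e^\tau\ge1+\tau$ give, for $z\ge0$,
\begin{equation}\label{eq:scale}
\Sigma(m,G)\ge G,\qquad \Sigma(m+z,G)\ge\Sigma(m,G)+z/\tau_0,\qquad \Sigma(0,G)\le Ge^{\tau_0}/\tau_0 .
\end{equation}

\paragraph{High-level idea.}
Revealing the stages in order turns the error into a supermartingale whose increments each obey Feige's inequality. This alone is not enough. A gambler facing such increments can raise the stake until he is ahead and then stop, and so finishes ahead with probability tending to one. We must show that an MDP cannot imitate him.

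Fix a threshold $\theta$. Let $p$ be the probability that the estimate is below $\theta$, let $G$ be its expected shortfall below $\theta$, and let $m$ be the true value minus $\theta$. We propagate the invariant
\[
G\le p\,\Sigma(m,G)
\]
backward through the rows. At $m=0$, the shortfall cancels and leaves a lower bound on $p$.

To cross a row, we reveal its samples one at a time. Let $\beta$ be the expected true value carried by one sample. The phantoms raise $m$ by $\alpha\beta$, and hence raise the scale by at least $2\beta$. One unit of $\beta$ pays for downward jumps, which already occur in sums. The other pays for a new effect: a sample also determines \emph{which} downstream errors are inherited. Positive association lets us charge this effect to the sample's share of the total error on the shortfall event. These shares sum to at most one.

\subsection{Reduction to a Linear Recursion}

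For $k\in[N]$ and $i\in[n_k]$, let $L_{k,i}$ be independent random forms on $\mathbb R^N$, where $L_{k,i}$ involves only coordinates larger than $k$. Define $X$ backward by
\[
X_k=\frac1{n_k+\alpha}\sum_{i=1}^{n_k}L_{k,i}(X).
\]
Let $v\in[0,\infty)^N$ satisfy $\E L_{k,i}(v)=v_k$ for all $k,i$.

\begin{proposition}\label{prop:rec}
Every deterministic form $F$ satisfies $\PP(F(X)\le F(v))\ge\tau_0e^{-\tau_0}$.
\end{proposition}

To deduce the bound in Theorem~\ref{thm:main}, list the rows by increasing stage and take $X=\uQ-r$ and $v=Q^\pi-r$. For a row $x$ at stage $h<H$, put $Z=Z_{x,i}$ and
\[
L_{x,i}(\xi)=\sum_a\pi_{h+1}(a|Z)\big(r(h+1,Z,a)+\xi_{(h+1,Z,a)}\big).
\]
At stage $H$ put $L_{x,i}=0$. Finally take $F(\xi)=\sum_{s,a}\mu(s)\pi_1(a|s)(r(1,s,a)+\xi_{(1,s,a)})$.

The proposition also covers sampled nonnegative rewards with finite means, placed inside the sum in \eqref{eq:eval}. A sampled initial distribution is one more row.

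\begin{lemma}[Two-point reduction]\label{lem:two}
It suffices to prove Proposition~\ref{prop:rec} when each $L_{k,i}$ takes at most two values.
\end{lemma}

We assume this from now on. All variables then take finitely many values, and backward induction gives $\E X\le v$. We prove that for every form $F$ and every $\theta\in\mathbb R$,
\begin{equation}\label{eq:inv}
G\le p\,\Sigma(F(v)-\theta,G),\qquad\text{where } p=\PP(F(X)<\theta),\quad G=\E(\theta-F(X))_+ .
\end{equation}
This implies the proposition by taking $\theta=F(v)$. If $G>0$, then \eqref{eq:scale} gives $p\ge\tau_0e^{-\tau_0}$. If $G=0$, then $F(X)\ge F(v)\ge\E F(X)$ almost surely, so $F(X)=F(v)$ almost surely.

For constant forms, \eqref{eq:inv} follows from $\Sigma(m,G)\ge G$. Assume that it holds for all forms involving only coordinates larger than $k$. Consider $F(\xi)=F'(\xi)+u\xi_k$, where $F'$ is such a form and $u\ge0$.

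\subsection{Revealing One Sample}

Write $n=n_k$ and
\[
Y_i=\frac{uL_{k,i}(X)}{n+\alpha},\qquad y_i=\frac{uL_{k,i}(v)}{n+\alpha},\qquad
\beta=\frac{uv_k}{n+\alpha},\qquad f=F(X)=F'(X)+\sum_{i=1}^nY_i .
\]
Thus $\E y_i=\beta$. If $\beta=0$, then $uX_k=uv_k=0$ almost surely and the induction hypothesis applies. So let $\beta>0$.

For $I\subseteq[n]$, let $\E_I$ denote expectation conditional on $(L_{k,i})_{i\in I}$. With $\chi=\mathbf 1\{f<\theta\}$, define
\[
p_I=\E_I\chi,\qquad G_I=\E_I(\theta-f)_+,\qquad m_I=F'(v)+\sum_{i=1}^n\E_Iy_i-\theta .
\]
These three quantities are martingales as $I$ grows. We have $G_I+m_I\ge0$ because $\E X\le v$. Also, $G_I=0$ if and only if $p_I=0$.

Define the total \emph{deficit}, the deficit of sample $i$, and its weighted share by
\[
D_I=G_I+p_Im_I,\qquad D_{I,i}=p_I\E_Iy_i-\E_I[Y_i\chi],\qquad w_{I,i}=p_I\frac{D_{I,i}}{D_I},
\]
with $w_{I,i}=0$ when $D_I=0$.

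\begin{lemma}[Shares]\label{lem:share}
For every $I$, we have $w_{I,i}\ge0$ for all $i\in[n]$, and $\sum_{i=1}^nw_{I,i}\le p_I$.
\end{lemma}

The following potential measures how far the invariant fails after one unit of $\beta$ has been added to the scale:
\[
\cE_I=G_I\log_+\frac{G_I}{p_I\,(\Sigma(m_I,G_I)+\beta)},\qquad\text{with }\cE_I=0\text{ if }G_I=0.
\]
Once all $n$ forms are revealed, $f$ is a fixed form in the later coordinates. Hence $\cE_{[n]}=0$ by the induction hypothesis. The next lemma is the core of the proof.

\begin{lemma}[One sample]\label{lem:step}
For $i\notin I$,
\[
\cE_I-\E_I\,\cE_{I\cup\{i\}}\le\beta\min\big\{w_{I,i},\ \E_I\,w_{I\cup\{i\},i}\big\}.
\]
\end{lemma}

\subsection{Averaging over a Random Order}

Lemma~\ref{lem:step} lets us charge a sample either before or after it is revealed. Either charge alone would lose a factor $\log n$, so we combine them.

Reveal the samples in an independent, uniformly random order, and let $I_j$ consist of the first $j$ indices. Put
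\[
e_j=\E\,\cE_{I_j},\qquad W_j^{\rm in}=\E\sum_{i\in I_j}w_{I_j,i},\qquad W_j^{\rm out}=\E\sum_{i\notin I_j}w_{I_j,i}.
\]
The $j$-th index is uniform in $I_j$ given $I_j$, and uniform outside $I_{j-1}$ given $I_{j-1}$. Therefore
\[
e_{j-1}-e_j\le\beta\min\Big\{\frac{W_j^{\rm in}}j,\ \frac{W_{j-1}^{\rm out}}{n-j+1}\Big\}\le\beta\,\frac{W_j^{\rm in}+W_{j-1}^{\rm out}}{n+1}.
\]
Lemma~\ref{lem:share} gives $W_j^{\rm in}+W_j^{\rm out}\le p$ for $0\le j\le n$. Summing over $j$ and using $e_n=0$, we obtain $\cE_\emptyset\le\beta p$.

We may assume $G>0$. Let $\Lambda=\Sigma(m_\emptyset,G)+\beta$. Since $\log z\ge1-1/z$, we have $G-p\Lambda\le\cE_\emptyset\le\beta p$. By \eqref{eq:scale} and $\alpha/\tau_0\ge2$,
\[
G\le p\big(\Sigma(m_\emptyset,G)+2\beta\big)\le p\,\Sigma(m_\emptyset+\alpha\beta,G).
\]
Since $m_\emptyset+\alpha\beta=F(v)-\theta$, this is \eqref{eq:inv}. This completes the induction and proves the lower bound in Theorem~\ref{thm:main}. The upper bound is proved in Appendix~\ref{app:hard}.

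\begin{remark}
For a sum of independent variables ($N=1$), we have $D_{I,i}=0$ whenever $i\in I$. Then $\cE_\emptyset=0$ and the second unit of $\beta$ is not needed. The same proof with $\tau_0=\alpha=1$ recovers the constant $1/e$ of~\cite{Fu,NW}.
\end{remark}

\section{Discussion}
One phantom sample per row makes a whole empirical model pessimistic with probability above $0.3$, and two phantoms give the optimal constant $1/e$. Three questions remain.
(i) We conjecture that $c(1)=1/e$. Our proof pays separately for two effects that a single phantom may be able to cover.
(ii) Chen and Zhang average the evaluations of several policies on the same samples. Theorem~\ref{thm:main} applies to each term, and Theorem~\ref{thm:lcb} to all terms at once, but we have not proved a constant-probability bound for the average within one model.
(iii) The proof needs an acyclic recursion. It does not cover stationary or discounted models, in which a row is reused along a trajectory.

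\appendix
\section{Technical Lemmas}

The first lemma is a standard criterion for association in the sense of~\cite{EPW}.

\begin{lemma}[Association]\label{lem:assoc}
Let $\zeta_1,\dots,\zeta_J$ be independent and finitely valued. Let $\xi_l=\Phi_l(\xi_{l+1},\dots,\xi_J,\zeta_l)$, where $\Phi_l$ is nondecreasing in its $\xi$ arguments. Then any two nondecreasing functions of $\xi$ have nonnegative covariance.
\end{lemma}
\begin{proof}
Condition on $(\xi_2,\dots,\xi_J)$. The conditional covariance is nonnegative, because both functions are nondecreasing in the single variable $\xi_1$. The two conditional means are nondecreasing functions of $(\xi_2,\dots,\xi_J)$, so their covariance is nonnegative by induction.
\end{proof}

\begin{lemma}[Linearizing the scale]\label{lem:lin}
Let $(m,G)=q_0(m_0,G_0)+q_1(m_1,G_1)$ be a convex combination, with positive weights, of points in the domain of $\Sigma$. Put $\sigma=\Sigma(m,G)$. There exist $\tau\ge0$ and $\sigma_b\ge\Sigma(m_b,G_b)$, for $b\in\{0,1\}$, such that
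\[
q_0\sigma_0+q_1\sigma_1=\sigma,\qquad m_b=\tau\sigma_b-e^\tau G_b,\qquad e^\tau G\le\sigma .
\]
\end{lemma}
\begin{proof}
If $G+m>0$, the infimum defining $\sigma$ is attained at some $\tau\in(0,\tau_0]$. The derivative there equals $(Ge^\tau-\sigma)/\tau$ and is at most zero. Take $\sigma_b=(G_be^\tau+m_b)/\tau$.

If $G+m=0$, then $G_b+m_b=0$ for both $b$, so $\Sigma(m_b,G_b)=G_b$ and $\sigma=G$. Take $\tau=0$ and $\sigma_b=G_b$.
\end{proof}

\begin{lemma}\label{lem:phi}
For $q\in(0,1)$, $\gamma\le1$ and $1\le t<1/(1-q)$, let
\[
\varphi_\gamma(t)=\log t+\frac{q(1-\gamma)}{1-q}\log\frac{1-(1-q)t}{q}.
\]
Then $\varphi_\gamma(1)=0$, and $\varphi_\gamma'(t)$ has the sign of $1-(1-q\gamma)t$. Moreover, if $\gamma,\rho\in(0,1]$ and $t\le1+q\rho$, then
\[
e^{\varphi_\gamma(t)}-1\le q\gamma\min\{\gamma,\rho\}.
\]
\end{lemma}
\begin{proof}
The first two claims follow by substitution and differentiation. Concavity of the logarithm gives $(1-q)\log t+q\log\frac{1-(1-q)t}q\le0$, so $\varphi_\gamma(t)\le\gamma\log t$. Hence $e^{\varphi_\gamma(t)}-1\le\gamma(t-1)\le q\gamma\rho$.

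It remains to show $\varphi_\gamma(t)\le\log(1+q\gamma^2)$ for $t\le1+q$. Put $t_\gamma=1/(1-q\gamma)$ and $\gamma_0=1/(1+q)$, so that $t_{\gamma_0}=1+q$.

If $\gamma\ge\gamma_0$, then $\varphi_\gamma$ increases on $[1,1+q]$. Using $\log(1/q)\ge2(1-q)/(1+q)$,
\[
\varphi_\gamma(t)\le\log(1+q)-(1-\gamma)\frac{q\log(1/q)}{1-q}
\le\log(1+q)-(1-\gamma)\frac{2q}{1+q}.
\]
The right side is the tangent at $\gamma=1$ to $\log(1+q\gamma^2)$, which is convex on $[0,1]$. This proves the claim in this case.

For $\gamma\le\gamma_0$, we have
\[
\varphi_\gamma(t)\le\varphi_\gamma(t_\gamma)
=\frac{q(1-\gamma)\log(1-\gamma)-(1-q\gamma)\log(1-q\gamma)}{1-q}
=\sum_{j\ge2}\frac{q-q^j}{1-q}\,\frac{\gamma^j}{j(j-1)} .
\]
The coefficients are nonnegative, so this is at most $(\gamma/\gamma_0)^2\varphi_{\gamma_0}(t_{\gamma_0})$. By the first case and concavity of the logarithm, the latter is at most $(\gamma/\gamma_0)^2\log(1+q\gamma_0^2)\le\log(1+q\gamma^2)$.
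\end{proof}

\begin{lemma}\label{lem:psi}
Let $\psi(z)=z-1-\log z\ge0$. For $z>0$ and $\eta\ge0$, we have $\max\{1,z\}\,(\eta-\psi(z))\le e^\eta-1$.
\end{lemma}
\begin{proof}
This is clear for $z\le1$. The function $z\psi(z)-(z-1)^2/2$ vanishes at $1$ and has derivative $\psi(z)\ge0$. So for $z\ge1$,
\[
z(\eta-\psi(z))\le\eta+\eta(z-1)-(z-1)^2/2\le\eta+\eta^2/2\le e^\eta-1.\qedhere
\]
\end{proof}

\section{Missing Proofs in Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:two}}
This is the usual reduction for sums~\cite{Feige}. Let $\nu$ be the law of $L_{k,i}$, and let $c=\E(L_{k,i}(v)-v_k)_+=\E(v_k-L_{k,i}(v))_+$. If $c>0$, the restriction of $\nu$ to $\{L:L(v)\ne v_k\}$ equals
\[
\frac1c\iint_{L(v)<v_k<L'(v)}\big[(L'(v)-v_k)\,\delta_L+(v_k-L(v))\,\delta_{L'}\big]\,\nu(dL)\,\nu(dL').
\]
The rest of $\nu$, which is all of it if $c=0$, is a mixture of point masses with $L(v)=v_k$. Thus $\nu$ is a mixture of laws with at most two atoms, under each of which $L(v)$ has mean $v_k$.

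Choose a mixture component independently for each $(k,i)$, and condition on these choices. The hypotheses of Proposition~\ref{prop:rec} then hold with the same $v$. Averaging the conditional bound proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:share}}
Under $\E_I$, the vector $(Y_1,\dots,Y_n,X_{k+1},\dots,X_N)$ satisfies the hypothesis of Lemma~\ref{lem:assoc}, and $\chi$ is a nonincreasing function of it. Hence every nondecreasing function $U$ of this vector obeys
\begin{equation}\label{eq:assoc}
\E_I[U\chi]\le p_I\,\E_IU .
\end{equation}
The form $L_{k,i}$ is independent of the later coordinates of $X$, and $\E X\le v$. So $\E_IY_i\le\E_Iy_i$ and $\E_IF'(X)\le F'(v)$. Taking $U=Y_i$ gives $D_{I,i}\ge0$. Taking $U=F'(X)$, and using $G_I=\E_I[(\theta-f)\chi]$, gives
\[
D_I-\sum_iD_{I,i}=p_IF'(v)-\E_I[F'(X)\chi]\ge0 .
\]
Both claims follow.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
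Fix the revealed forms and put $\ell=\cE_I-\E_I\cE_{I\cup\{i\}}$. By Lemma~\ref{lem:share} we may assume $\ell>0$. Then $L_{k,i}$ has two outcomes $b\in\{0,1\}$, with probabilities $q_b>0$.

In this proof, write $(m,G,p)$ for the quantities indexed by $I$. Write $(m_b,G_b,p_b)$ for those indexed by $I\cup\{i\}$ on outcome $b$. Take $\sigma,\tau,\sigma_0,\sigma_1$ from Lemma~\ref{lem:lin}, and label the outcomes so that $\sigma_0\ge\sigma_1$. Set
\[
\Lambda=\sigma+\beta,\qquad\Lambda_b=\sigma_b+\beta,\qquad g=G/p,\qquad g_b=G_b/p_b\quad(\text{when }G_b>0).
\]
Since $\cE_I\ge\ell>0$, we have $g>\Lambda$ and $\sigma\ge G>0$.

\paragraph{Step 1: consequences of association.}
Let $Y^b$ and $y^b$ be the values of $Y_i$ and $y_i$ on outcome $b$. Then $m_0-m_1=y^0-y^1$ and $\beta=q_0y^0+q_1y^1$. Let $R=f-Y_i$, and note that $(R,Y^0,Y^1)$ is independent of the outcome. Put
\[
\chi_b=\mathbf1\{R+Y^b<\theta\},\qquad a_b=\E_I[Y^b\chi_b]\ge0 .
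\]
The variable $Y^1$ is a form in $X_{k+1},\dots,X_N$ with mean at most $y^1$. Applying \eqref{eq:assoc} for $I\cup\{i\}$ on outcome $b$ gives $\E_I[Y^1\chi_b]\le p_by^1$. Hence, for both $b$,
\[
G_1\ge\E_I[(\theta-R-Y^1)\chi_b]\ge G_b+a_b-p_by^1 .
\]
We draw three conclusions. The first two use $b=0$, and the third averages over $b$:
\begin{align}
G_0-G=q_1(G_0-G_1)&\le p_0q_1y^1\le p_0\beta,\label{eq:a}\\
D_{I\cup\{i\},i}=p_0y^0-a_0&\ge(G_0-G_1)+p_0(m_0-m_1)\quad\text{on outcome }0,\label{eq:b}\\
D_{I,i}=p\beta-q_0a_0-q_1a_1&\ge q_0\big[(G_0-G_1)+p(m_0-m_1)\big].\label{eq:c}
\end{align}

\paragraph{Step 2: reduction to one variable.}
On outcome $b$, the potential is at least $G_b\log(g_b/\min\{g_b,\Lambda_b\})$. Here and below, terms with $G_b=p_b=0$ are omitted. Since $\sum_bq_bG_b(g/g_b-1)=gp-G=0$,
\[
\ell\le\sum_bq_bG_b\Big[\log\frac{\min\{g_b,\Lambda_b\}}{\Lambda}-\psi(g/g_b)\Big].
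\]
The term $b=1$ is nonpositive because $\Lambda_1\le\Lambda$. So $\ell>0$ forces $G_0>0$ and
\[
t':=\min\{g_0,\Lambda_0\}/\Lambda>1 .
\]
From $q_0\Lambda_0+q_1\Lambda_1=\Lambda$ we get $0<\Lambda_1/\Lambda\le(1-q_0t')/q_1$. Put $\gamma=1-G_1/G_0$. In the notation of Lemma~\ref{lem:phi} with $q=q_1$, it follows that
\[
\ell\le q_0G_0\big[\varphi_\gamma(t')-\psi(g/g_0)\big].
\]
Thus $\varphi_\gamma(t')>0$, which requires $\gamma>0$. Let $t=\min\{t',1/(1-q_1\gamma)\}$ and $\eta=\varphi_\gamma(t)$. The sign of $\varphi_\gamma'$ shows that $\eta\ge\varphi_\gamma(t')$. Lemma~\ref{lem:psi} now gives
\begin{equation}\label{eq:ell}
\ell\le q_0G_0\,\frac{g_0}{\max\{g,g_0\}}\,(e^\eta-1).
\end{equation}

\paragraph{Step 3: bounding $\eta$.}
Inequality \eqref{eq:a} says that $q_1\gamma\le\beta/g_0$. By the definition of $t$, we have $t-1\le q_1\gamma t$ and $t\Lambda\le\min\{g_0,\Lambda_0\}$. Consequently,
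\[
(t-1)\Lambda\le\beta\qquad\text{and}\qquad(t-1)\Lambda\le\sigma_0-\sigma=q_1(\sigma_0-\sigma_1).
\]
Put $\rho=(\sigma_0-\sigma_1)/\max\{\sigma_0,\Lambda\}\in(0,1]$. We claim that $t\le1+q_1\rho$. If $\sigma_0\le\Lambda$, this is the second inequality. Otherwise the first inequality gives
\[
q_1\rho=1-\sigma/\sigma_0\ge1-\sigma/\Lambda=\beta/\Lambda\ge t-1 .
\]
Let $\lambda=\min\{\gamma,\rho\}$. Lemma~\ref{lem:phi} yields $e^\eta-1\le q_1\gamma\lambda\le\beta\lambda/g_0$. Substituting in \eqref{eq:ell},
\begin{equation}\label{eq:ell2}
\ell\le\beta\,\frac{q_0G_0\lambda}{\max\{g,g_0\}} .
\end{equation}

\paragraph{Step 4: comparison with the shares.}
By $g_0>\Lambda$ and \eqref{eq:a}, we have $p_0\Lambda<G_0\le G+p_0\beta$. Hence $p_0<G/\sigma\le e^{-\tau}$, and in turn $G_0\le G\Lambda/\sigma$. Also $p<G/\sigma\le e^{-\tau}$, since $g>\Lambda$. For $c\in\{p,p_0\}$, the identity
\[
G_b+c\,m_b=(1-ce^\tau)\,G_b+c\tau\,\sigma_b
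\]
therefore has a positive first coefficient and a nonnegative second one. By averaging, the same identity holds for $(m,G,\sigma)$. In particular, $G_0+p_0m_0$ and $G+pm$ are positive. The definition of $\lambda$ gives
\[
G_0-G_1\ge\lambda G_0,\qquad
\sigma_0-\sigma_1\ge\lambda\max\{\sigma_0,\Lambda\}\ge\lambda\max\{\sigma_0,\ \sigma G_0/G\}.
\]
Inserting these bounds in \eqref{eq:b} and \eqref{eq:c}, we obtain
\[
D_{I\cup\{i\},i}\ge\lambda\,(G_0+p_0m_0)\quad\text{on outcome }0,\qquad
D_{I,i}\ge q_0\lambda\,\frac{G_0}{G}\,(G+pm).
\]
Since the share on outcome $1$ is nonnegative, these give
\[
\E_Iw_{I\cup\{i\},i}\ge q_0G_0\lambda/g_0,\qquad w_{I,i}\ge q_0G_0\lambda/g .
\]
Together with \eqref{eq:ell2}, this proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:lcb}}
Part (i) follows from Theorem~\ref{thm:main}, the bound $0.7^B\le e^{-B/3}$, and a union bound over $j$.

For part (ii), fix one pair and one dataset, and drop the index $j$. Put
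\[
\kappa=\sum_x\frac{d(x)}{n_x+1},\qquad \omega^2=\sum_x\frac{d(x)^2\,\V(P_x,V_{h+1})}{n_x+1},\qquad v_x=\langle P_x,V_{h+1}\rangle .
\]
Consider a walk that starts from $\mu$ and follows $\pi$. At row $x$ it picks one of $n_x+1$ slots uniformly. On slot $i\le n_x$ it moves to $Z_{x,i}$, and on the last slot it stops. Let $\hat d(x)$ be its probability of visiting $x$ given the data. Then $\E\hat d(x)\le d(x)$. Unrolling \eqref{eq:eval} gives
\[
\uV_0-V_0=T-\sum_x\frac{\hat d(x)v_x}{n_x+1},\qquad
T=\sum_x\frac{\hat d(x)}{n_x+1}\sum_{i=1}^{n_x}\big(V_{h+1}(Z_{x,i})-v_x\big).
\]

The moment $\E\hat d(x)^2$ is the probability that two conditionally independent walks both visit $x$. Pairs of paths that share no sample contribute at most $d(x)^2$. Pairs whose first shared sample belongs to row $x'$ contribute at most
\[
\frac{d(x')^2\,\PP^\pi(\text{visit }x\mid\text{visit }x')}{n_{x'}+1}\le\frac{d(x)\,d(x')}{n_{x'}+1}.
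\]
Hence $\E\hat d(x)^2\le d(x)^2+\kappa d(x)$.

Since $\hat d(x)$ depends only on earlier stages, the terms of $T$ are centered and orthogonal. Using $\V(P_x,V_{h+1})\le H^2/4$, we get $\E T^2\le\omega^2+\kappa^2H^2/4$. Therefore
\[
\E(V_0-\uV_0)_+\le\tfrac12\E|T|+\kappa H\le\tfrac12\omega+\tfrac54\kappa H .
\]
By Markov's inequality, each evaluation is below $V_0-8\omega-20\kappa H$ with probability at most $1/16$. By Chernoff's bound, at least $B/8$ of them are that low with probability at most $e^{-B/48}$.

By Theorem~\ref{thm:main} and Hoeffding's inequality, the probability that fewer than $B/8$ evaluations are at most $V_0$ is at most $e^{-2B(0.175)^2}\le e^{-B/48}$. A union bound over $j$ and the inequality $n_x+1\ge(N_x+1)/B$ finish the proof.\qed

\subsection{Proof of Corollary~\ref{cor:opt}}
Let $\pi^*$ be an optimal Markov policy. Let $\uV$ be its evaluation \eqref{eq:eval} under the reward $1-r$, with $\alpha=1$. Backward induction gives $\overline V_h\ge H-h+1-\uV_h$. The true value of $\pi^*$ under $1-r$ is $H-V_0^*$, so the claim follows from Theorem~\ref{thm:main}.\qed

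\section{Hard Instance Construction}\label{app:hard}

We embed Feige's extremal example~\cite{Feige}. Take $H=2$, one action and a fixed initial state. The initial row has $n$ samples. It leads to a state with reward $1$ with probability $q<1/(n+\alpha)$, and all other rewards are zero.

Then $V_0^\pi=q$, while a single sample of the rewarding state makes $\uV_0\ge1/(n+\alpha)>q$. Hence
\[
\PP(\uV_0\le V_0^\pi)=(1-q)^n\longrightarrow\Big(1-\frac1{n+\alpha}\Big)^n\qquad\text{as }q\uparrow\frac1{n+\alpha}.
\]
The limit equals $\alpha/(1+\alpha)$ for $n=1$ and tends to $1/e$ as $n\to\infty$. This proves the last claim of Theorem~\ref{thm:main}.\qed

\end{document}
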